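# BINARY PROJECTIONS CHARACTERISE THE COST FUNCTIONS THAT HAVE TRACTABLE RELAXATIONS WITH EXPOSED LABELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Cooper and Jeavons showed that the feasible assignments and the optimal assignments of a cost function are decomposable into binary projections when the function is submodular on a lattice, is bisubmodular, or has a symmetric tournament pair multimorphism. We determine how far this result extends. Call a label *exposed* if it is the only minimiser of a finite-valued unary cost function expressible in the language. We show that every finite valued constraint language is either NP-hard or has feasible and optimal sets whose restrictions to the exposed labels are decomposable. In particular, the optimal sets of every finite-valued core that is not NP-hard are decomposable.

We then show by construction that there is no other restriction. Every cost function with decomposable feasible and optimal sets can be extended to a larger finite domain, without changing its minimum, so that it belongs to a tractable language exposing every label. For finite-valued extensions that are not NP-hard, the number of labels needed is unbounded, even for functions of three Boolean variables.

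**Keywords:** valued constraint satisfaction, tractability, majority operation, binary projection, discrete relaxation, fractional polymorphism.

## 1 Introduction

An instance of the **valued constraint satisfaction problem** (VCSP) asks for an assignment of labels to variables that minimises a sum of cost functions. This paper concerns the shape that the set of all optimal assignments can have when the problem is tractable.

In their work on tournament pairs, Cohen, Cooper and Jeavons [2] found that this set is often very simple. Suppose that a cost function has an idempotent multimorphism $\langle f,g\rangle$ in which $f$ absorbs $g$. Then its feasible set and its optimal set are preserved by a majority operation, so each is determined by its binary projections [2, Lemma 5.7 and Corollary 5.8]. This covers lattices, bisubmodularity and symmetric tournament pairs. It does not cover Horn clauses, the other main example in [2].

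We show that the absorption hypothesis can be replaced by tractability itself, provided that the labels are **exposed**. A label is exposed if it is the only minimiser of some finite-valued unary cost function expressible in the language. Unless the language is NP-hard, all its feasible and optimal sets are preserved by one operation that acts as a majority operation on the exposed labels (Theorem 3.3).

We also construct a converse. Following Iwata, Wahlström and Yoshida [10], a **discrete relaxation** of a cost function is an extension to a larger finite domain with the same minimum. The standard example is the half-integral relaxation of VERTEX COVER. Assuming P ≠ NP, we prove that a cost function has a discrete relaxation in a tractable language exposing the original labels if and only if its feasible and optimal sets are decomposable into binary projections (Theorem 5.2). Its non-optimal finite costs can be completely arbitrary. They do affect the size of the domain: we give ternary Boolean functions with values in $\{0,1,C\}$ whose tractable finite-valued relaxations of this kind need at least $(\log_2 C)^{1/3}$ labels (Corollary 6.4).

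The closest earlier results are as follows. For languages containing *all* $\{0,1\}$-valued unary functions, which were classified in [13], Thapper and Živný showed that tractability is equivalent to having a majority operation in the support [17]. For languages expressing an injective finite-valued unary function they obtained the weaker bounded width condition [17]. For finite-valued languages they obtained a binary commutative fractional polymorphism [16]. Dalmau, Krokhin and Manokaran [3] derived a near-unanimity operation, of unspecified arity, from constant-factor approximability. The boundary between tractable and NP-hard languages is therefore known in these settings. What we add is that the tractable side always has a *ternary* near-unanimity operation. Compact representations of all minimisers have been found for particular classes, such as $k$-submodular functions [7]. Relaxability has been studied for particular target classes, such as $k$-submodular functions [6, 10] and L-convex functions [5]. Here the target may be any tractable language exposing the original labels.

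Section 2 gives definitions and the published results that we use. Section 3 proves the hardness result. Section 4 introduces the tractable languages used in our construction, and Section 5 proves the characterisation. Section 6 bounds the number of labels. Section 7 gives examples, and Section 8 lists some questions.

## 2 Valued constraints and fractional polymorphisms

Let $D$ be a finite set of labels. A **cost function** is a map $\phi:D^n\to\mathbb Q\cup\{\infty\}$. It is **finite-valued** if it never takes the value $\infty$, and **crisp** if its values lie in $\{0,\infty\}$. A **language** is a finite set $\Gamma$ of cost functions on $D$.

An instance $\mathcal P$ of VCSP$(\Gamma)$ is a sum $\mathrm{Cost}_{\mathcal P}$ of members of $\Gamma$ applied to tuples of variables. We call $\Gamma$ **tractable** if such sums can be minimised in polynomial time, and **NP-hard** if minimising them is NP-hard.

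**Definition 2.1** *The set of tuples on which $\phi$ is finite is denoted $\mathrm{Feas}(\phi)$. The set of those feasible tuples on which $\phi$ is least is denoted $\mathrm{Opt}(\phi)$.*

**Definition 2.2** *For $R\subseteq D^n$, write $\Pi_{ij}R=\{(x_i,x_j):x\in R\}$. We call $R$ **decomposable** (into binary projections) if it contains every tuple $x$ such that $(x_i,x_j)\in\Pi_{ij}R$ for all $i,j$.*

A **projection** of a cost function is obtained by minimising over some of its variables. We write $\Pi_{ij}\phi$ for the projection that keeps positions $i$ and $j$. The projections of the functions $\mathrm{Cost}_{\mathcal P}$ are said to be **expressible** in $\Gamma$. Adding an expressible function to a language changes neither its tractability nor its NP-hardness [11, Lemma 10].

**Definition 2.3** *A finite-valued unary function $u$ **exposes** a label $a$ if $\mathrm{Opt}(u)=\{a\}$. A language exposes $a$ if it expresses such a function.*

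**Definition 2.4 (cf. [10])** *Let $E\subseteq D$, and let $\phi$ be an $n$-ary cost function on $E$. A **discrete relaxation** of $\phi$ is an $n$-ary cost function $\phi'$ on $D$ which agrees with $\phi$ on $E^n$ and satisfies $\min\phi'=\min\phi$.*

Operations are applied to tuples coordinatewise. An operation $f$ is **idempotent** if $f(a,\dots,a)=a$ for all $a$. It is **cyclic** if it is invariant under rotation of its arguments, and **symmetric** if it is invariant under all permutations of them. A **majority** operation satisfies $h(a,a,q)=h(a,q,a)=h(q,a,a)=a$ for all $a,q$.

**Definition 2.5** *An $m$-ary **fractional operation** $\omega$ is a probability distribution on the $m$-ary operations on $D$. We write $\phi\in\mathrm{Imp}(\omega)$ if, for all $x^1,\dots,x^m\in\mathrm{Feas}(\phi)$,*
$$\mathbb E_{f\sim\omega}\,\phi(f(x^1,\dots,x^m))\le\frac1m\sum_{k=1}^m\phi(x^k).$$
*If $\Gamma\subseteq\mathrm{Imp}(\omega)$, then $\omega$ is a **fractional polymorphism** of $\Gamma$. The **support** of $\Gamma$, denoted $\mathrm{supp}(\Gamma)$, is the union of the supports of its fractional polymorphisms.*

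A multimorphism $\langle f,g\rangle$ is the case in which $\omega$ chooses each of $f$ and $g$ with probability $1/2$. We call $\omega$ idempotent, cyclic or symmetric if every operation in its support has that property. A relation is **closed** under $\omega$ if every operation in the support of $\omega$ preserves it.

We use the following direct consequences of Definition 2.5 without further comment:

- $\mathrm{Imp}(\omega)$ is closed under sums, positive scaling, addition of constants, substitution of variables, and projection.
- If $\phi\in\mathrm{Imp}(\omega)$, then $\mathrm{Feas}(\phi)$ and $\mathrm{Opt}(\phi)$ are closed under $\omega$.
- A crisp function whose feasible set is closed under $\omega$ lies in $\mathrm{Imp}(\omega)$.

**Theorem 2.6** *Let $\Gamma$ be a language.*

1. *[17, Lemma 2.9] An operation lies in $\mathrm{supp}(\Gamma)$ if and only if it preserves $\mathrm{Feas}(\phi)$ for every $\phi\in\Gamma$ and $\mathrm{Opt}(\mathrm{Cost}_{\mathcal P})$ for every instance $\mathcal P$.*
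2. *[17, Theorem 3.3] If $\mathrm{supp}(\Gamma)$ contains a majority operation, then $\Gamma$ is tractable.*
3. *[12] If $\Gamma$ has an idempotent symmetric fractional polymorphism of every arity $m\ge2$, then $\Gamma$ is tractable.*

Choose a unary operation $\eta\in\mathrm{supp}(\Gamma)$ whose image $D_0$ is as small as possible. If $D_0=D$, then $\Gamma$ is a **core**. Write $\Gamma|_{D_0}$ for the restriction of $\Gamma$ to $D_0$. The **rigid core** $\Gamma_0$ is obtained from $\Gamma|_{D_0}$ by adding, for each $a\in D_0$, the crisp unary function that fixes a variable to $a$.

**Theorem 2.7 ([14]; see [11, Lemmas 11 and 13, Theorem 14])** *The problems VCSP$(\Gamma)$ and VCSP$(\Gamma_0)$ are polynomial-time equivalent. Either they are NP-hard, or $\Gamma_0$ has an idempotent cyclic fractional polymorphism of some arity $m\ge2$.*

The next lemma collects standard facts about cores. Its last part comes from [9, 16].

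**Lemma 2.8**

1. *If $h\in\mathrm{supp}(\Gamma|_{D_0})$, then $h(\eta(x_1),\dots,\eta(x_k))$ lies in $\mathrm{supp}(\Gamma)$.*
2. *The map $\eta$ fixes every label exposed by $\Gamma$.*
3. *If $\Gamma$ is finite-valued, then $\Gamma_0$ exposes every label of $D_0$.*

**Proof:** (1) The map $\eta$ sends the optimal assignments of an instance to optimal assignments with values in $D_0$. These are therefore optimal for the restricted instance, and every optimal assignment of the restricted instance is optimal for the original one. The same holds for feasible sets. Now apply Theorem 2.6(1).

(2) If $u$ exposes $a$, then $\eta$ preserves $\mathrm{Opt}(u)=\{a\}$.

(3) Let $g:D_0\to D_0$ be non-injective. By (1) and the choice of $\eta$, we have $g\notin\mathrm{supp}(\Gamma|_{D_0})$. Since all costs are finite, some instance over $\Gamma|_{D_0}$ has an optimal assignment $s$ such that $g\circ s$ is not optimal. Renaming each variable $v$ as $s(v)$ gives an instance with variable set $D_0$, for which the identity map is optimal and $g$ is not.

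Add these instances over all such $g$. Fix each variable $b\ne a$ to the label $b$, and project onto the variable $a$. The resulting function exposes $a$. ∎

## 3 Exposed labels give a majority operation

The essential case is that of a ternary relation.

**Lemma 3.1** *Let $\omega$ be an idempotent cyclic fractional operation of arity $m\ge2$ on a finite set $A$. Let $a,b,c\in A$ be exposed by $u,v,w\in\mathrm{Imp}(\omega)$, respectively. If $R\subseteq A^3$ is closed under $\omega$ and contains tuples $(a',b,c)$, $(a,b',c)$ and $(a,b,c')$, then $(a,b,c)\in R$.*

**Proof:** We may assume that $u(a)=v(b)=w(c)=0$. Suppose that $(a,b,c)\notin R$. Then
$$\alpha=\min\{u(p):(p,b,c)\in R\}$$
is positive. Let $p_0$ attain this minimum. The relation
$$T=\{(p,q,r):(p,q,c)\in R\text{ and }(p,b,r)\in R\}$$
is closed under $\omega$, by idempotence. For $t=(p,q,r)\in T$, put
$$\gamma(t)=\alpha-u(p),\qquad \delta(t)=v(q)+w(r).$$
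If $\delta(t)=0$, then $(p,b,c)\in R$, so $\gamma(t)\le0$. On the other hand, $(a,b',c')\in T$ has $\gamma=\alpha>0$. Hence
$$\lambda=\max\{\gamma(t)/\delta(t):t\in T,\ \delta(t)>0\}$$
exists and is positive.

The function $\lambda\delta-\gamma=u(p)+\lambda v(q)+\lambda w(r)-\alpha$ lies in $\mathrm{Imp}(\omega)$ and is non-negative on $T$. Its zero set
$$S=\{t\in T:\gamma(t)=\lambda\delta(t)\}$$
is therefore closed under $\omega$. It contains $s_0=(p_0,b,c)$, and it contains a tuple with $\delta>0$. Choose $s_1=(p_1,q_1,r_1)\in S$ for which $\beta=\delta(s_1)$ is positive and as small as possible. Since
$$\mathbb E_{f\sim\omega}\,\delta(f(s_1,s_0,\dots,s_0))\le\beta/m<\beta,$$
some $f$ in the support of $\omega$ satisfies $\delta(f(s_1,s_0,\dots,s_0))=0$. Fix this $f$.

For $J\subseteq\{1,\dots,m\}$, let $s_J=(p_J,q_J,r_J)\in S$ be the result of applying $f$ with $s_1$ in the positions of $J$ and $s_0$ elsewhere. Call $J$ *null* if $\delta(s_J)=0$. Since $f$ is cyclic, every singleton is null.

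Let $I$ and $J$ be disjoint null sets. Apply $f$ with $(p_1,q_1,c)$ in the positions of $I$, with $(p_1,b,r_1)$ in the positions of $J$, and with $(p_0,b,c)$ elsewhere. All these tuples lie in $R$, so
$$(p_{I\cup J},q_I,r_J)=(p_{I\cup J},b,c)\in R.$$
Thus $\lambda\delta(s_{I\cup J})=\gamma(s_{I\cup J})\le0$, and $I\cup J$ is null.

It follows that $\{1,\dots,m\}$ is null. But idempotence gives $s_{\{1,\dots,m\}}=s_1$, and $\delta(s_1)>0$. This is a contradiction. ∎

In algebraic terms, the conclusion that we are about to draw says that exposed labels are ternary absorbing. Zhuk [18] proved the same property for central subuniverses. The next lemma is the argument of Baker and Pixley [1], applied to a subset of the labels.

**Lemma 3.2** *Let $E\subseteq D$, and let $h:D^3\to D$ satisfy*
$$h(a,a,q)=h(a,q,a)=h(q,a,a)=a\qquad(a\in E,\ q\in D).\tag{1}$$
*If $h$ preserves $R\subseteq D^n$, then $R\cap E^n$ is decomposable.*

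**Proof:** Let $x\in E^n$ satisfy $(x_i,x_j)\in\Pi_{ij}R$ for all $i,j$. We show by induction on $|I|$ that, for each set $I$ of positions, some tuple of $R$ agrees with $x$ on $I$. This holds for $|I|\le2$. Otherwise, choose distinct $i_1,i_2,i_3\in I$, and choose $y^k\in R$ agreeing with $x$ on $I\setminus\{i_k\}$. By (1), the tuple $h(y^1,y^2,y^3)\in R$ agrees with $x$ on $I$. ∎

**Theorem 3.3** *Let $\Gamma$ be a language on $D$ which exposes every label in $E\subseteq D$. Either $\Gamma$ is NP-hard, or $\mathrm{supp}(\Gamma)$ contains an operation satisfying (1). In the second case, $\mathrm{Feas}(\phi)\cap E^n$ and $\mathrm{Opt}(\phi)\cap E^n$ are decomposable for every $n$-ary $\phi$ expressible in $\Gamma$.*

**Proof:** We may assume that $\Gamma$ contains a function $u_a$ exposing $a$, for each $a\in E$. Suppose that $\Gamma$ is not NP-hard, and let $\omega$ be the fractional polymorphism of $\Gamma_0$ given by Theorem 2.7. By Lemma 2.8(2), we have $E\subseteq D_0$.

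Let $\omega$ act coordinatewise on $A=D_0^{E\times D_0}$. Define $\bar a,\bar q\in A$ by $\bar a[a,q]=a$ and $\bar q[a,q]=q$. The function $x\mapsto\sum_{a,q}u_a(x[a,q])$ lies in $\mathrm{Imp}(\omega)$ and exposes $\bar a$. Let $R\subseteq A^3$ consist of all triples
$$\big(t(\bar q,\bar a,\bar a),\ t(\bar a,\bar q,\bar a),\ t(\bar a,\bar a,\bar q)\big),$$
where $t$ ranges over the ternary terms in the operations of the support of $\omega$.

This relation is closed under $\omega$. Taking $t$ to be a single variable shows that it contains $(\bar q,\bar a,\bar a)$, $(\bar a,\bar q,\bar a)$ and $(\bar a,\bar a,\bar q)$. By Lemma 3.1 it contains $(\bar a,\bar a,\bar a)$.

Hence some term $t$ satisfies (1) on $D_0$. By Theorem 2.6(1), it lies in $\mathrm{supp}(\Gamma|_{D_0})$. By Lemma 2.8, the operation $h(x,y,z)=t(\eta(x),\eta(y),\eta(z))$ lies in $\mathrm{supp}(\Gamma)$ and satisfies (1) on $D$. The last assertion follows from Lemma 3.2. ∎

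**Corollary 3.4** *Suppose that $\Gamma$ exposes every label, or that $\Gamma$ is a finite-valued core. If $\mathrm{supp}(\Gamma)$ contains a majority operation, then $\Gamma$ is tractable. Otherwise $\Gamma$ is NP-hard.*

**Proof:** Combine Theorems 2.6(2) and 3.3. For a finite-valued core, apply Theorem 3.3 to $\Gamma_0$, using Lemma 2.8(3) and the inclusion $\mathrm{supp}(\Gamma_0)\subseteq\mathrm{supp}(\Gamma)$. ∎

In the tractable case of Corollary 3.4, all optimal assignments of an instance with $n$ variables are thus described by $O(n^2|D|^2)$ bits. As in [2, Proposition 5.9], this description can be computed in polynomial time by fixing two variables at a time.

## 4 Alternating cost functions

We now describe a large supply of tractable cost functions. Let $W=\{0,1,\dots,L\}$, with $L\ge1$, and let $\mathbf e_i$ denote the $i$th unit vector. For $\psi:W^n\to\mathbb Q$, write
$$\Delta_i\psi(z)=\psi(z+\mathbf e_i)-\psi(z).$$
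Conditions on these differences are imposed wherever the differences are defined.

**Definition 4.1** *A function $\psi:W^n\to\mathbb Q$ is*

- ***alternating** if $(-1)^{z_i+z_j}\Delta_i\Delta_j\psi(z)\le0$ for all $z$ and all $i\ne j$;*
- ***descending** if, for all $z$ and $i$, we have $\Delta_i\psi(z)\le0$, and $\Delta_i\psi(z)=0$ implies $\Delta_i\psi(z+\mathbf e_i)=0$;*
- ***admissible** if it is both alternating and descending.*

The next proof uses the "Union Jack" triangulation, which underlies the discrete convex functions of [4, 5]. It also uses intervals of unequal length, as in the theory of skew bisubmodularity [8, 9]. The point here is that, when the lengths grow quickly enough, every admissible function becomes convex.

**Proposition 4.2** *For any finite set of admissible functions on $W$, there are idempotent symmetric fractional operations $\omega_m$ of all arities $m\ge2$, and unary functions $u_a$ exposing each $a\in W$, such that every $\mathrm{Imp}(\omega_m)$ contains the given functions and all the $u_a$.*

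**Proof:** Since the given functions are descending, there is a positive integer $\Lambda$ such that each of them satisfies
$$\Lambda\,\Delta_i\psi(z-\mathbf e_i)\le\Delta_i\psi(z)\qquad\text{for all }z,i.\tag{2}$$
Place *knots* on the real line at $\pi_0=0$ and $\pi_{j+1}=\pi_j+\Lambda^j$.

Any $\xi\in[0,\pi_L]$ can be written as $(1-\mu)\pi_j+\mu\pi_k$, where $j$ is even, $|k-j|=1$ and $0\le\mu\le1$. For $0<\theta<1$, define $\rho_\theta(\xi)=k$ if $\theta<\mu$, and $\rho_\theta(\xi)=j$ otherwise. In particular, $\rho_\theta(\pi_a)=a$ for every $a\in W$. Extend $\psi$ to $[0,\pi_L]^n$ by
$$\hat\psi(\xi)=\int_0^1\psi(\rho_\theta(\xi_1),\dots,\rho_\theta(\xi_n))\,d\theta .$$
We claim that $\hat\psi$ is convex.

The knots divide $[0,\pi_L]^n$ into boxes. In each box, identify the even endpoint of every side with 0 and the odd endpoint with 1. The alternating condition says exactly that $\psi$ is submodular on the corners of the box. On that box $\hat\psi$ is its Lovász extension, which is convex [15]. In particular, $\hat\psi$ is continuous.

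Now consider a point $\xi$ with $\xi_i=\pi_j$, where $0<j<L$, and with no other coordinate at a knot. For $\zeta$ near $\xi$, let $\zeta^\circ$ be $\zeta$ with its $i$th coordinate replaced by $\pi_j$. The roundings of $\zeta$ and $\zeta^\circ$ differ only for $\theta$ near 0, if $j$ is even, or only for $\theta$ near 1, if $j$ is odd. For these $\theta$, the rounding of $\zeta^\circ$ is a fixed tuple $z$ with $z_i=j$. Hence
$$\hat\psi(\zeta)=\hat\psi(\zeta^\circ)+(\zeta_i-\pi_j)\cdot
\begin{cases}\Lambda^{-j}\,\Delta_i\psi(z)&\text{if }\zeta_i\ge\pi_j,\\ \Lambda^{1-j}\,\Delta_i\psi(z-\mathbf e_i)&\text{if }\zeta_i\le\pi_j.\end{cases}$$
The first term is convex near $\xi$, because $\zeta^\circ$ stays in one box. The second term is convex by (2).

So $\hat\psi$ is locally convex at every point having at most one coordinate at a knot. A generic line segment contains only such points, so $\hat\psi$ is convex along it. The claim follows by continuity.

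Let $\omega_m$ be the distribution of the operation
$$f_\theta(j_1,\dots,j_m)=\rho_\theta\big((\pi_{j_1}+\dots+\pi_{j_m})/m\big)$$
when $\theta$ is uniform. These operations are idempotent and symmetric. The inequality in Definition 2.5 is Jensen's inequality for $\hat\psi$.

Finally, put $u_a(j)=|\pi_j-\pi_a|$. This function exposes $a$. Its extension $|\xi-\pi_a|$ is convex, so $u_a\in\mathrm{Imp}(\omega_m)$. ∎

## 5 Decomposability gives tractable relaxations

We first construct an admissible function which, on $\{0,L\}^N$, is close to the indicator function of the origin, and which is *exactly* zero when either of its first two arguments is $L$. Write $y_+=\max(y,0)$.

**Lemma 5.1** *Let $N\ge3$, let $M\ge2$ be even, and let $L=4M$ and $\varepsilon=6N^3/M$. There is a non-negative admissible function $\psi:W^N\to\mathbb Q$ such that*

1. *$1\le\psi(0,\dots,0)\le1+\varepsilon$;*
2. *$\psi(z)\le\varepsilon$ if some $z_i=L$;*
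3. *$\psi(z)=0$ if $z_1=L$ or $z_2=L$.*

**Proof:** We build an alternating function concentrated near the origin, and then add a small multiple of a second function to make it descending.

For even $k$, let $\chi_k$ be the indicator function of $\{j:j<k\}$, and let $o_k$ be the indicator function of the odd $j<k$. Then
$$(-1)^j\Delta\chi_k(j)\ge0,\qquad(-1)^j\Delta o_k(j)=\chi_k(j).\tag{3}$$

**Stage 1:** Let $X=\{z:z_i<M\text{ for all }i\}$, and define
$$G(z)=\prod_{i=1}^N(1-z_i/M)_+,\qquad
H(z)=\sum_{i<j}o_M(z_i)\,o_M(z_j)\prod_{l\ne i,j}\chi_M(z_l).$$
Put $B=G-H/M^2$. If $z\notin X$, then $B$ vanishes at $z$ and at every tuple above $z$, so all its differences at $z$ are zero.

Let $z\in X$ and $i\ne j$. Then $|\Delta_i\Delta_jG(z)|\le1/M^2$. By (3), every summand of $H$ contributes a non-negative amount to $(-1)^{z_i+z_j}\Delta_i\Delta_jH(z)$, and the summand indexed by $\{i,j\}$ contributes 1. Hence $B$ is alternating. Also, $G$ is non-increasing and $0\le H<N^2$, so
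$$\Delta_iB(z)<N^2/M^2\qquad(z\in X).\tag{4}$$

**Stage 2:** Write $s=z_1$ and $t=z_2$, and define
$$S(z)=N(4M-s-t)_++\sum_{l=3}^N\big(2M-z_l-\max(s,t)\big)_+-(N-2)\,o_{2M}(s)\,o_{2M}(t).$$

We first check that $S$ is descending. For $l\ge3$,
$$\Delta_lS(z)=\begin{cases}-1&\text{if }z_l+\max(s,t)<2M,\\0&\text{otherwise.}\end{cases}\tag{5}$$
If $s+t<4M$, then $\Delta_1S(z)$ and $\Delta_2S(z)$ are at most $-N+(N-2)=-2$. If $s+t\ge4M$, then $\max(s,t)\ge2M$, so $S$ vanishes at $z$ and at every tuple above $z$. Thus $S$ is descending. It also follows that $0\le S\le S(0,\dots,0)\le6MN$, and that
$$\Delta_iS(z)\le-1\qquad(z\in X,\ 1\le i\le N).\tag{6}$$

Next we check that $S$ is alternating. There are three kinds of pairs of positions.

- For distinct $l,l'\ge3$, equation (5) gives $\Delta_l\Delta_{l'}S=0$.
- For $l\ge3$, equation (5) shows that $\Delta_1\Delta_lS(z)$ is 0 or 1, and that it can be 1 only if $s+z_l=2M-1$. This number is odd, so the required inequality holds. The pair $\{2,l\}$ is symmetric.
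- For the pair $\{1,2\}$, consider the contributions to $(-1)^{s+t}\Delta_1\Delta_2S(z)$. The first term of $S$ contributes $-N$ if $s+t=4M-1$, and 0 otherwise. Each of the $N-2$ middle terms contributes at most 1, and contributes 0 unless $s=t<2M$. By (3), the last term contributes $-(N-2)$ if $s,t<2M$, and 0 otherwise. The total is at most 0.

**Stage 3:** Put $\psi=B+(N^2/M^2)S$. This function is alternating. By (4) and (6), all its first differences at points of $X$ are negative. Outside $X$ it equals $(N^2/M^2)S$, and the complement of $X$ is closed upwards. Hence $\psi$ is descending.

Since $\psi(L,\dots,L)=0$, the function $\psi$ is non-negative. We have $B(0,\dots,0)=1$ and $0\le(N^2/M^2)S\le\varepsilon$, which gives properties 1 and 2. Property 3 holds because $S$ vanishes when $s+t\ge4M$. ∎

**Theorem 5.2** *Let $\Phi$ be a language on $E$, none of whose members is identically $\infty$.*

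1. *If $\mathrm{Feas}(\phi)$ or $\mathrm{Opt}(\phi)$ is not decomposable for some $\phi\in\Phi$, then every language that exposes all labels of $E$ and contains a discrete relaxation of $\phi$ is NP-hard.*
2. *Otherwise, there is a tractable language $\Gamma$ on a finite set $D\supseteq E$ which exposes every label of $D$ and contains a discrete relaxation of every $\phi\in\Phi$. If $\Phi$ is finite-valued, then so is $\Gamma$.*

**Proof:** (1) If $\phi'$ is a discrete relaxation of the $n$-ary function $\phi$, then $\mathrm{Feas}(\phi)=\mathrm{Feas}(\phi')\cap E^n$ and $\mathrm{Opt}(\phi)=\mathrm{Opt}(\phi')\cap E^n$. Apply Theorem 3.3.

(2) Let $M$ be a large even number, to be fixed below. Let $L=4M$ and $D=W^E$. Identify $a\in E$ with the vector having 0 in position $a$ and $L$ elsewhere. Thus, for $x,a\in E$, the coordinate $x[a]$ is 0 if $x=a$, and is $L$ otherwise.

Let $\phi\in\Phi$ have arity $n$, and let $Y=\mathrm{Feas}(\phi)\setminus\mathrm{Opt}(\phi)$. Take $\psi$ from Lemma 5.1 with $N=n+2$. For each $y\in Y$, decomposability provides positions $i,j$ with $(y_i,y_j)\notin\Pi_{ij}\mathrm{Opt}(\phi)$. Define a non-negative function on $D^n$ by
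$$\Psi_y(x)=\psi\big(x_i[y_i],\ x_j[y_j],\ x_1[y_1],\dots,x_n[y_n]\big).$$
For $x\in E^n$, Lemma 5.1 gives:

- $1\le\Psi_y(x)\le1+\varepsilon$ if $x=y$;
- $0\le\Psi_y(x)\le\varepsilon$ if $x\ne y$;
- $\Psi_y(x)=0$ if $x\in\mathrm{Opt}(\phi)$.

As $M\to\infty$, the matrix $(\Psi_y(x))_{x,y\in Y}$ tends to the identity matrix. For large $M$, the linear system
$$\sum_{y\in Y}c_y\Psi_y(x)=\phi(x)-\min\phi\qquad(x\in Y)$$
therefore has a unique rational solution, and $c_y$ tends to $\phi(y)-\min\phi>0$. Fix $M$ so large that all the $c_y$ are positive, for every $\phi\in\Phi$.

To deal with infinite costs, let $\kappa(s,t)=(L-s-t)_+$. This function is descending. Its mixed difference is 1 when $s+t=L-1$, which is odd, and is 0 otherwise. So $\kappa$ is admissible. Let $\kappa_\infty$ be the crisp function whose feasible set is $\mathrm{Opt}(\kappa)$.

For each $y\in E^n\setminus\mathrm{Feas}(\phi)$, choose $i,j$ with $(y_i,y_j)\notin\Pi_{ij}\mathrm{Feas}(\phi)$, and put
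$$\Theta_y(x)=\kappa_\infty(x_i[y_i],x_j[y_j]).$$
Then $\Theta_y(y)=\infty$, and $\Theta_y$ vanishes on $\mathrm{Feas}(\phi)$. Now define
$$\phi'=\min\phi+\sum_{y\in Y}c_y\Psi_y+\sum_{y\in E^n\setminus\mathrm{Feas}(\phi)}\Theta_y .$$
This function agrees with $\phi$ on $E^n$ and is nowhere less than $\min\phi$. It is therefore a discrete relaxation of $\phi$. It is finite-valued if $\phi$ is.

Apply Proposition 4.2 to $\kappa$ and the finitely many functions $\psi$ that we have used, and let each $\omega_m$ act coordinatewise on $D$. Every $\phi'$ lies in every $\mathrm{Imp}(\omega_m)$. So does the function $x\mapsto\sum_{a\in E}u_{p[a]}(x[a])$, which exposes $p\in D$. Let $\Gamma$ consist of the functions $\phi'$ and these unary functions. It is tractable by Theorem 2.6(3). ∎

## 6 The number of labels required

The domain constructed in Theorem 5.2 depends on the finite costs. In this section we show that, for finite-valued languages, it must do so.

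We use a quantitative form of decomposability. Call a ternary cost function with finite minimum **$K$-decomposable** if, for every $x$,
$$\phi(x)-\min\phi\ \le\ K\max_{i<j}\big(\Pi_{ij}\phi(x_i,x_j)-\min\phi\big).$$

Under the absorption hypothesis of [2, Lemma 5.7], one can take $K=6$ on every domain. Indeed, suppose that $\min\phi=0$. Then $\phi(f(x,y))$ and $\phi(g(x,y))$ are each at most $\phi(x)+\phi(y)$, and the majority term constructed there has six leaves. We shall see that in general $K$ grows with the number of labels, but is bounded in terms of that number.

The first lemma adapts a polyhedral argument from [16].

**Lemma 6.1** *Suppose that each $a\in D$ is exposed by some $u_a\in\mathrm{Imp}(\omega)$. Let $g\in\mathrm{Imp}(\omega)$ be unary, and suppose that $g(p),g(p')\le\theta<\infty$. Then there are distinct labels $p=p_0,p_1,\dots,p_l=p'$ such that $g(p_j)\le\theta$ for all $j$, and every pair $\{p_j,p_{j+1}\}$ is closed under $\omega$.*

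**Proof:** Represent each $q\in\mathrm{Feas}(g)$ by the point $(g(q),(u_a(q))_{a\in D})$. Let $Q$ be the Minkowski sum of the convex hull of these points and the non-negative orthant. The points are distinct and are precisely the vertices of $Q$. This is because a small positive perturbation of the coordinate $u_q$ is minimised only at the point representing $q$.

A bounded edge of $Q$ is the set of minimisers of a linear functional with positive rational coefficients. This functional defines a unary member of $\mathrm{Imp}(\omega)$ whose optimal set consists of the two ends of the edge. Hence the ends form a closed pair.

The simplex method joins any vertex, along bounded edges on which the first coordinate decreases, to the face where that coordinate is least. The vertices of this face are connected by its bounded edges. We obtain a walk from $p$ to $p'$ on which $g\le\theta$, and we delete repetitions. ∎

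**Theorem 6.2** *Let $\Gamma$ be a language on $d$ labels which exposes every label and is not NP-hard. Then every ternary function with finite minimum that is expressible in $\Gamma$ is $2^{d^3}$-decomposable.*

**Proof:** By Lemma 2.8(2) and Theorem 2.7, $\Gamma$ has an idempotent cyclic fractional polymorphism $\omega$ of arity at least 2. Let $\phi\in\mathrm{Imp}(\omega)$ be ternary, with $\min\phi=0$. We prove the following statement by induction on $k\in\{0,1,2,3\}$. The case $k=3$ gives the theorem.

> Let $x\in D^3$, and let $\tau>0$ be rational. For $i=1,2,3$, let $x^{(i)}$ be obtained from $x$ by replacing $x_i$ with a label $x_i'$, and suppose that $\phi(x^{(i)})\le\tau$. If at most $k$ of the three sets $\{x_i,x_i'\}$ fail to be closed under $\omega$, then $\phi(x)\le2^{d^k}\tau$.

Let $k=0$. We may assume that $x_i'\ne x_i$ for each $i$. Consider the unary function taking the value 0 at $x_i$, the value $2\tau-\phi(x^{(i)})\ge\tau$ at $x_i'$, and $\infty$ elsewhere. It lies in $\mathrm{Imp}(\omega)$, since it is a shifted and scaled exposing function restricted to a closed set.

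Add these three unary functions to $\phi$, one on each variable. The sum equals $2\tau$ at each $x^{(i)}$, equals $\phi(x)$ at $x$, and is at least $2\tau$ at every other tuple. If $\phi(x)>2\tau$, then its optimal set contains all three tuples $x^{(i)}$ but not $x$. This contradicts Lemma 3.1.

Now let $k\ge1$, and put $K=2^{d^{k-1}}$. By symmetry we may assume that $\{x_1,x_1'\}$ is not closed. For $i=2,3$, let $B_i=\{x_i,x_i'\}$ if this set is closed, and let $B_i=D$ otherwise. The function
$$g(p)=\min_{q\in B_2}\phi(p,q,x_3)+\min_{r\in B_3}\phi(p,x_2,r)$$
lies in $\mathrm{Imp}(\omega)$, and it satisfies $g(x_1)\le2\tau$ and $g(x_1')\le2\tau$. Lemma 6.1 gives a path $x_1=p_0,\dots,p_l=x_1'$ of closed pairs, with $l\le d-1$, on which $g\le2\tau$.

Put $y^j=(p_j,x_2,x_3)$. For $j<l$, apply the induction hypothesis to $y^j$. As the three neighbouring tuples, use $y^{j+1}$ and two tuples attaining the minima in $g(p_j)$. The pair in the first position is now closed. Each of the other two pairs is closed if it was before, since singletons are closed. Hence
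$$\phi(y^j)\le K\max\big(\phi(y^{j+1}),2\tau\big).$$
Starting from $\phi(y^l)\le\tau$, we obtain $\phi(x)\le2K^{d-1}\tau\le K^d\tau$. ∎

**Proposition 6.3** *For every $d\ge2$ there is a tractable finite-valued language on $d$ labels, exposing every label, which contains a ternary function that is not $K$-decomposable for any $K<(10/9)^{d-1}$.*

**Proof:** Let $L=d-1$ and $r=9/10$. For $z\in W^3$, let $|z|=z_1+z_2+z_3$, and let $H(z)\in\{0,1,3\}$ count the pairs of positions in which $z$ is odd. Define
$$\psi(z)=r^{|z|}\big(40-H(z)\big).$$
This function is descending, since $\psi(z+\mathbf e_i)\le36r^{|z|}<37r^{|z|}\le\psi(z)$.

For $i\ne j$, we have
$$r^{-|z|}\Delta_i\Delta_j\psi(z)=0.4-\Delta_i\Delta_jH(z)+0.19\,H(z+\mathbf e_i+\mathbf e_j)-0.1\big(H(z+\mathbf e_i)+H(z+\mathbf e_j)\big).$$
The sum of the last two terms has absolute value at most $0.6$, and $(-1)^{z_i+z_j}\Delta_i\Delta_jH(z)=1$. So $\psi$ is alternating. Proposition 4.2 and Theorem 2.6(3) now provide the language.

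Finally, $\psi(0,0,0)=40$, each $\Pi_{ij}\psi(0,0)$ equals $40r^L$, and $0<\min\psi<40r^L$. Thus $K$-decomposability requires $K\ge r^{-L}$. ∎

**Corollary 6.4** *For rational $C>1$, define $\phi_C$ on $\{0,1\}^3$ by $\phi_C(0,0,0)=C$, $\phi_C(1,1,1)=0$, and $\phi_C=1$ elsewhere. Some tractable finite-valued language exposing 0 and 1 contains a discrete relaxation of $\phi_C$. Every finite-valued language that exposes 0 and 1, contains such a relaxation, and has fewer than $(\log_2C)^{1/3}$ labels is NP-hard.*

**Proof:** The first assertion follows from Theorem 5.2, since $\mathrm{Opt}(\phi_C)$ is a single tuple.

For the second, suppose that such a language is not NP-hard, and pass to its rigid core. By Lemma 2.8, the rigid core contains the labels 0 and 1 and exposes all its labels. The restricted relaxation has minimum 0 and takes the value $C$ at $(0,0,0)$. Each of its binary projections is at most 1 at $(0,0)$. Theorem 6.2 gives $C\le2^{|D_0|^3}$, contrary to the bound on the number of labels. ∎

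## 7 Examples

**Example 7.1** The relation defined by the Horn clause $\neg x\vee\neg y\vee z$ is not decomposable. By Theorem 5.2(1), every language that exposes both truth values and contains a discrete relaxation of this clause is NP-hard. This holds for the crisp clause and for its $\{0,1\}$-valued version, and it holds equally for $x\vee y\vee z$. In this sense the half-integral relaxation of VERTEX COVER has no analogue for 3-HITTING SET on any finite domain. □

**Example 7.2** Every binary relation is decomposable, and so is every relation consisting of one tuple. Hence Theorem 5.2(2) applies to every binary cost function with a finite value, and to every finite-valued cost function with a unique minimiser. Among these are the functions $\phi_C$. For $C>6$, no relaxation of $\phi_C$ is 6-decomposable. So none of its relaxations is submodular on a lattice, is bisubmodular, or has a symmetric tournament pair multimorphism. □

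**Example 7.3** Corollary 3.4 fails if a single label is left unexposed, even when variables can be fixed to any label. Let $|D|\ge2$ and $a\in D$. Let $\Gamma$ contain:

- the crisp functions that fix a variable;
- for each $b\ne a$, the unary function that is 0 at $b$ and 1 elsewhere;
- the function $\phi$ that is 1 at $(a,a,a)$ and 0 elsewhere.

Every label except $a$ is exposed. The total unary cost of an unfixed variable always has a minimiser other than $a$, and choosing such minimisers solves any instance. So $\Gamma$ is tractable. But $\mathrm{Opt}(\phi)$ is not decomposable, so $\mathrm{supp}(\Gamma)$ contains no majority operation. □

## 8 Conclusion

The decomposability that Cohen, Cooper and Jeavons derived from absorption holds on the exposed labels of every language that is not NP-hard. If further labels may be added and the minimum must be preserved, it is also the only condition that tractability places on the costs of the exposed labels.

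Three questions remain. First, the best constant in Theorem 6.2 lies between $(10/9)^{d-1}$ and $2^{d^3}$, assuming P ≠ NP, and we have not determined its order of growth. Second, our lower bound on the number of labels covers finite-valued languages and languages exposing every label. We do not know whether it holds when there are both infinite costs and unexposed labels. Third, the branching algorithms of [10] require relaxations that are *persistent*, a property that we do not claim for ours. It would be interesting to characterise the cost functions with persistent tractable relaxations in a similar way.
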